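# A Short Proof of McLinden's Strong Convergence Theorem for Sequences of Optimization Problems

Claude

*Autonomous unpublished manuscript*

A theorem of McLinden on sequences of linearly perturbed, possibly nonconvex minimization problems in a normed space is derived from one elementary inequality. The hypotheses are one half of Mosco convergence, a finite optimal value for the limit problem, and a uniform conical growth condition. Approximate solutions then converge in norm, and optimal values converge if the limit problem has a feasible point other than the center of the cones. The problems and their closed convex regularizations are treated together, without subdifferential calculus. A converse is added, as are brief proofs of two companion theorems.

## 1. INTRODUCTION

Let $X$ be a real normed space with dual $V$ and closed unit ball $B$. Given functions $f_\alpha:X\to[-\infty,+\infty]$ for $\alpha=1,2,\dots,\infty$, consider the problems

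$$P_\alpha(v):\quad\text{minimize } f_\alpha(x)-\langle x,v\rangle\ \text{ over } x\in X.$$

Their optimal values and $\varepsilon$-optimal solution sets are

$$\omega_\alpha(v)=\inf_x\{f_\alpha(x)-\langle x,v\rangle\},\qquad 
\Omega_\alpha(v,\varepsilon)=\{x\mid f_\alpha(x)-\langle x,v\rangle\le\omega_\alpha(v)+\varepsilon\}.$$

Following Mosco [11], we write $f_\alpha\to f_\infty$ when both

$$\operatorname{epi}f_\infty\subset s\text{-}\liminf\operatorname{epi}f_\alpha, \tag{1.1}$$

$$w\text{-}\limsup\operatorname{epi}f_\alpha\subset\operatorname{epi}f_\infty. \tag{1.2}$$

Here $\operatorname{epi}f=\{(x,t)\in X\times\mathbb R\mid f(x)\le t\}$. The limit set in (1.1) consists of the norm limits of sequences with $(y_\alpha,t_\alpha)\in\operatorname{epi}f_\alpha$ for all large $\alpha$. The one in (1.2) consists of the weak limits of such points chosen along subsequences.

Our subject is the theorem which McLinden singles out in the introduction of [10], namely his Theorem 10, together with its sharper form, Theorem 10′. It gives norm convergence of approximate solutions under (1.1), finiteness of the limiting optimal value, and a growth condition called property $\pi$.

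The only earlier proof known to us is the original one. It conjugates the conical minorants supplied by property $\pi$ and estimates the $\varepsilon$-subdifferentials of their conjugates [10, Proposition 3]. It then reduces the statements about values, through four chains of inequalities, to two semicontinuity estimates, which are settled by a case analysis. Below, all of this is replaced by the single inequality (3.6). Evaluated at an approximate solution, it locates that solution. Minimized over $X$, it bounds the optimal value from below.

Several ingredients are retained from [10]: the upper estimate for optimal values, the passage of a minorant to the limit and to biconjugates, and the idea of testing the minorant at a second feasible point. Each is proved where it is used. Locating approximate minimizers directly from a growth condition is a standard device in the theory of well-posedness; see Zolezzi [13], Dontchev and Zolezzi [8], and Attouch and Wets [4]. Related convergence theorems, under other hypotheses, are due to Beer and Lucchetti [5] and to Topalova and Zlateva [12].

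Section 2 contains three elementary observations. Section 3 proves the theorem and a converse. Section 4, which is not needed for Section 3, treats the two other results highlighted in [10], its Theorems 4 and 5.

## 2. PRELIMINARIES

The biconjugate $f_\alpha^{**}$ is the supremum of the continuous affine minorants of $f_\alpha$. Thus

$$\omega_\alpha(v)+\langle\cdot,v\rangle\le f_\alpha^{**}\le f_\alpha,\qquad v\in V. \tag{2.1}$$

Replacing $f_\alpha$ by $f_\alpha^{**}$ in $P_\alpha(v)$ gives the *closed convex regularization* of that problem. By (2.1), its optimal value is again $\omega_\alpha(v)$, and its $\varepsilon$-optimal set, denoted $\tilde\Omega_\alpha(v,\varepsilon)$, contains $\Omega_\alpha(v,\varepsilon)$.

**LEMMA** (cf. [10, Lemma 2]). *Assume (1.1). If $(v_\alpha)$ is norm bounded and converges to $v_\infty\in V$ pointwise on $X$, then*

$$\limsup\omega_\alpha(v_\alpha)\le\omega_\infty(v_\infty). \tag{2.2}$$

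*Proof.* Given $(y,t)\in\operatorname{epi}f_\infty$, take $(y_\alpha,t_\alpha)\in\operatorname{epi}f_\alpha$ converging to it in norm. Then $\omega_\alpha(v_\alpha)\le t_\alpha-\langle y_\alpha,v_\alpha\rangle\to t-\langle y,v_\infty\rangle$. Take the infimum over $(y,t)$. ∎

Finally, suppose that $x_\infty\in X$ is given and $\omega_\infty(v_\infty)$ is finite. To *normalize* is to replace $v_\alpha$ by $v_\alpha-v_\infty$ and $f_\alpha$ by

$$y\mapsto f_\alpha(x_\infty+y)-\langle x_\infty+y,v_\infty\rangle-\omega_\infty(v_\infty).$$

The biconjugates undergo the same change, and all solution sets are translated by $-x_\infty$. The value $\omega_\alpha(v_\alpha)$ becomes $\omega_\alpha(v_\alpha)-\omega_\infty(v_\infty)+\langle x_\infty,v_\alpha-v_\infty\rangle$. In studying solutions and optimal values as $v_\alpha\to v_\infty$, we may therefore assume that

$$x_\infty=0,\qquad v_\infty=0,\qquad \omega_\infty(0)=\inf f_\infty=0. \tag{2.3}$$

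## 3. STRONG CONVERGENCE UNDER CONICAL GROWTH

Fix $x_\infty\in X$ and $v_\infty\in V$ with $\omega_\infty(v_\infty)$ finite. This forces $f_\infty$ to be proper, that is, never $-\infty$ and not identically $+\infty$. *Property $\pi$* requires that for each $\gamma>0$ there exist $\lambda,\mu>0$ with $\lambda/\mu\le\gamma$ such that, for all large finite $\alpha$,

$$f_\alpha(x)\ge\omega_\infty(v_\infty)+\langle x,v_\infty\rangle-\lambda+\mu\|x-x_\infty\|,\qquad\forall x\in X. \tag{3.1}$$

**THEOREM 1** (McLinden [10, Theorems 10 and 10′]). *Assume that (1.1) holds, that $\omega_\infty(v_\infty)$ is finite, and that property $\pi$ holds. Let $v_\alpha\to v_\infty$ in norm. Put either $g_\alpha=f_\alpha$ for all $\alpha\le\infty$, or $g_\alpha=f_\alpha^{**}$ for all $\alpha\le\infty$.*

(a) *For each $\gamma>0$ there is an $\varepsilon>0$ such that, for all large $\alpha$ and for $\alpha=\infty$,*

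$$\Omega_\alpha(v_\alpha,\varepsilon)\subset\tilde\Omega_\alpha(v_\alpha,\varepsilon)\subset x_\infty+\gamma B. \tag{3.2}$$

*Hence $\tilde\Omega_\infty(v_\infty,0)\subset\{x_\infty\}$, and $x_\alpha\to x_\infty$ in norm whenever*

$$g_\alpha(x_\alpha)-\langle x_\alpha,v_\alpha\rangle\le\omega_\alpha(v_\alpha)+\varepsilon_\alpha,\qquad 0\le\varepsilon_\alpha\to0. \tag{3.3}$$

(b) *If $f_\infty$ is finite at some point other than $x_\infty$, then $\omega_\alpha(v_\alpha)\to\omega_\infty(v_\infty)$. If in addition $x_\infty\in\Omega_\infty(v_\infty,0)$, then (3.3) implies*

$$\lim\,[g_\alpha(x_\alpha)-\langle x_\alpha,v_\alpha\rangle]=\lim\omega_\alpha(v_\alpha)=\omega_\infty(v_\infty), \tag{3.4}$$

$$\lim\Big[\inf_x\{g_\alpha(x)-\langle x-x_\alpha,v_\alpha\rangle\}\Big]=\lim g_\alpha(x_\alpha)=g_\infty(x_\infty). \tag{3.5}$$

(c) *If $f_\infty$ is norm lower semicontinuous at $x_\infty$, then $\Omega_\infty(v_\infty,0)=\tilde\Omega_\infty(v_\infty,0)=\{x_\infty\}$. Moreover, $f_\infty$ is then norm rotund at $x_\infty$ with respect to $v_\infty$: for each $\gamma>0$ there is an $\varepsilon>0$ such that*

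$$f_\infty(x_\infty+y)-f_\infty(x_\infty)-\langle y,v_\infty\rangle\le\varepsilon\quad\Longrightarrow\quad\|y\|\le\gamma.$$

The two choices of $g_\alpha$ give Theorems 10 and 10′ of [10], respectively. The sequential assertions are stated there along subsequences. That form is included here, since every subsequence of $(f_\alpha)$ inherits the hypotheses.

*Proof.* Normalize as in (2.3). We claim that for each $r>0$ there is a $c>0$ such that, for all large $\alpha$ and for $\alpha=\infty$,

$$f_\alpha^{**}(x)-\langle x,v_\alpha\rangle\ \ge\ c\,(\|x\|-r),\qquad\forall x\in X. \tag{3.6}$$

Property $\pi$ with $\gamma=r/2$ provides $\mu>0$ such that $k=\mu(\|\cdot\|-r/2)$ minorizes $f_\alpha$ for all large finite $\alpha$. Since $\operatorname{epi}k$ is closed, (1.1) gives $k\le f_\infty$ as well. Since $k$ is a supremum of continuous affine functions, $k\le f_\alpha^{**}$ for all these indices. So (3.6) holds with $c=\mu/2$ as soon as $\|v_\alpha\|\le\mu/2$.

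(a) Take $r=\gamma/3$ and $\varepsilon=cr$. By (2.2) and (2.3), $\omega_\alpha(v_\alpha)\le cr$ for all large $\alpha$ and for $\alpha=\infty$. For $x\in\tilde\Omega_\alpha(v_\alpha,\varepsilon)$, inequality (3.6) then gives $c(\|x\|-r)\le2cr$, that is, $\|x\|\le\gamma$. This is (3.2). The other two assertions follow because $\gamma$ is arbitrary and eventually $\varepsilon_\alpha\le\varepsilon$.

(b) Fix $z\ne0$ with $f_\infty(z)$ finite, and let $0<r<\|z\|$. Putting $\alpha=\infty$ and $x=z$ in (3.6) gives $c\le f_\infty(z)/(\|z\|-r)$. Taking the infimum over $x$ in (3.6) therefore gives

$$\liminf\omega_\alpha(v_\alpha)\ \ge\ -cr\ \ge\ -\frac{r\,f_\infty(z)}{\|z\|-r}.$$

Letting $r\downarrow0$ and using (2.2), we obtain the convergence of the optimal values.

For the remaining limits, return to the original coordinates. By (2.1) and (3.3), the bracket in (3.4) is within $\varepsilon_\alpha$ of $\omega_\alpha(v_\alpha)$, which proves (3.4). The infimum in (3.5) equals $\omega_\alpha(v_\alpha)+\langle x_\alpha,v_\alpha\rangle$, so it is within $\varepsilon_\alpha$ of $g_\alpha(x_\alpha)$. By (a), it tends to $\omega_\infty(v_\infty)+\langle x_\infty,v_\infty\rangle$. By (2.1), this number is $g_\infty(x_\infty)$ when $x_\infty\in\Omega_\infty(v_\infty,0)$.

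(c) Assume (2.3) again. By (3.2) with $\alpha=\infty$, a minimizing sequence for $f_\infty$ tends to $0$. Lower semicontinuity gives $f_\infty(0)=0$, so $0\in\Omega_\infty(0,0)\subset\tilde\Omega_\infty(0,0)\subset\{0\}$. Rotundity is now a restatement of $\Omega_\infty(0,\varepsilon)\subset\gamma B$. ∎

The second feasible point in (b) cannot be dispensed with. Let $f_\infty$ be $0$ at the origin and $+\infty$ elsewhere, and let $f_\alpha=f_\infty-1$ for finite $\alpha$. Then (1.1) holds, and property $\pi$ holds at $x_\infty=0$, $v_\infty=0$ with $\lambda=1$ and $\mu=1/\gamma$. Yet $\omega_\alpha(0)=-1$ and $\omega_\infty(0)=0$.

When $X$ is the dual of a normed space $V_0$, the same proof applies with the perturbations and affine minorants taken from $V_0$, since the norm of $X$ is a supremum of functionals from $V_0$.

The conclusions of Theorem 1 in turn imply property $\pi$. For a single function, related equivalences between growth and stability under linear perturbations appear in Asplund and Rockafellar [1] and in Domínguez Corella and Lê [7]. The latter also tilt by norming functionals, as we do next.

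**PROPOSITION.** *Let $\omega_\infty(v_\infty)$ be finite. Suppose that, for every sequence $v_\alpha\to v_\infty$ in norm, assertion (a) of Theorem 1 holds and $\omega_\alpha(v_\alpha)\to\omega_\infty(v_\infty)$. Then property $\pi$ holds.*

*Proof.* Normalize, and suppose that property $\pi$ fails for some $\gamma$. For each positive integer $j$, inequality (3.1) with $\mu=1/j$ and $\lambda=\gamma/j$ then fails for infinitely many $\alpha$. Since $\omega_\alpha(0)\to0$, there are indices $\alpha_1<\alpha_2<\cdots$ and points $z_j$ with

$$-\gamma/(2j)\le f_{\alpha_j}(z_j)<(\|z_j\|-\gamma)/j.$$

In particular, $\|z_j\|>\gamma/2$. Choose $v_{\alpha_j}$ of norm $1/j$ with $\langle z_j,v_{\alpha_j}\rangle=\|z_j\|/j$, and put $v_\alpha=0$ for the other indices. Then $f_{\alpha_j}(z_j)-\langle z_j,v_{\alpha_j}\rangle<0$, while $\omega_\alpha(v_\alpha)\to0$. For each $\varepsilon>0$, therefore, $z_j\in\Omega_{\alpha_j}(v_{\alpha_j},\varepsilon)$ for all large $j$. This contradicts (3.2) with radius $\gamma/2$. ∎

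## 4. OPTIMALITY CONDITIONS UNDER MOSCO CONVERGENCE

We now drop property $\pi$ and assume (1.2) as well as (1.1). Inclusion (1.2) gives

$$f_\infty(x)\le\liminf f_\beta(x_\beta) \tag{4.1}$$

whenever $x_\beta\to x$ weakly along a subsequence $(\beta)$. Indeed, if a real number $t$ exceeds the right side, then $(x_\beta,t)\in\operatorname{epi}f_\beta$ infinitely often, and so $f_\infty(x)\le t$.

The first result is a necessary condition for optimality in the limit problem. It is part of what is now called Attouch's theorem; see [2] and, for other proofs and extensions, [3, 6]. We use Moreau's quadratic penalty, as Attouch does, together with the familiar truncation along a segment. This avoids both the Mosco continuity of conjugation and the Brøndsted–Rockafellar lemma, on which the proof in [10] rests.

Two textbook facts are needed [9, Chaps. I and II]. First, on a reflexive Banach space, $f+\|\cdot\|^2$ attains its minimum whenever $f$ is proper, convex and lower semicontinuous. Second, by the sum rule, at a minimizer $x$ there is a $v\in\partial f(x)$ with $-v\in\partial\|\cdot\|^2(x)$, and hence $\|v\|\le2\|x\|$.

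**THEOREM 2** ([10, Theorem 4]). *Let $X$ be a reflexive Banach space, and let $f_\alpha\to f_\infty$, all these functions being proper, convex and lower semicontinuous. If $x_\infty\in\Omega_\infty(v_\infty,0)$, there are norm convergent sequences $x_\alpha\to x_\infty$ and $v_\alpha\to v_\infty$ with $x_\alpha\in\Omega_\alpha(v_\alpha,0)$ and $\omega_\alpha(v_\alpha)\to\omega_\infty(v_\infty)$.*

*Proof.* Normalize, so that $f_\infty\ge0=f_\infty(0)$. For finite $\alpha$, let $x_\alpha$ minimize $f_\alpha+\|\cdot\|^2$, and take $v_\alpha\in\partial f_\alpha(x_\alpha)$ with $\|v_\alpha\|\le2\|x_\alpha\|$. Then $x_\alpha\in\Omega_\alpha(v_\alpha,0)$ and $\omega_\alpha(v_\alpha)=f_\alpha(x_\alpha)-\langle x_\alpha,v_\alpha\rangle$. It remains to show that $x_\alpha\to0$ and $f_\alpha(x_\alpha)\to0$.

By (1.1) there are $y_\alpha\to0$ with $\limsup f_\alpha(y_\alpha)\le0$. Let $z_\alpha$ be the point of the segment $[y_\alpha,x_\alpha]$ at distance $\min\{1,\|x_\alpha-y_\alpha\|\}$ from $y_\alpha$. By convexity and the choice of $x_\alpha$,

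$$f_\alpha(z_\alpha)+\|z_\alpha\|^2\le f_\alpha(y_\alpha)+\|y_\alpha\|^2.$$

Since $(z_\alpha)$ is bounded, weak sequential compactness and (4.1) give $\liminf f_\alpha(z_\alpha)\ge0$. The displayed inequality now forces $z_\alpha\to0$ and $f_\alpha(z_\alpha)\to0$. Eventually, then, $\|z_\alpha-y_\alpha\|<1$, which means that $z_\alpha=x_\alpha$. ∎

The second result is a sufficient condition, valid in any normed space and without convexity. Its proof is McLinden's, with his two chains of inequalities merged into one.

**THEOREM 3** ([10, Theorem 5]). *Let $f_\alpha\to f_\infty$. Suppose that, along a subsequence, $x_\beta\to x_\infty$ and $v_\beta\to v_\infty$ weakly, and that*

$$\limsup\langle x_\beta,v_\beta\rangle\le\langle x_\infty,v_\infty\rangle,\qquad x_\beta\in\Omega_\beta(v_\beta,\varepsilon_\beta),\qquad0\le\varepsilon_\beta\to0.$$

*Then $x_\infty\in\Omega_\infty(v_\infty,0)$, and (3.4), (3.5) hold along $(\beta)$ with $g=f$. The limits are finite if $f_\infty$ is proper.*

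*Proof.* Put $p=\langle x_\infty,v_\infty\rangle$ and $L=\omega_\infty(v_\infty)+p$. The hypotheses give $f_\beta(x_\beta)\le\omega_\beta(v_\beta)+p+o(1)$. By (4.1) and (2.2),

$$L\le f_\infty(x_\infty)\le\liminf f_\beta(x_\beta),\qquad\limsup\,[\omega_\beta(v_\beta)+p]\le L.$$

Hence $f_\beta(x_\beta)$ and $\omega_\beta(v_\beta)+p$ both converge to $L=f_\infty(x_\infty)$ in $[-\infty,+\infty]$. In particular, $x_\infty$ is optimal. The bracketed terms in (3.4) and (3.5) are handled by

$$\omega_\beta(v_\beta)\le f_\beta(x_\beta)-\langle x_\beta,v_\beta\rangle\le\omega_\beta(v_\beta)+\varepsilon_\beta.$$

If $f_\infty$ is proper, then $L<+\infty$ and $f_\infty(x_\infty)>-\infty$. ∎

The topologies enter this proof only through (2.2) and (4.1). If $X$ is complete, weak\* convergence of $(v_\beta)$ therefore suffices, by uniform boundedness. If $X$ is the dual of a normed space $V_0$ containing the $v_\beta$ and $v_\infty$, the weak\* topology of $X$ may be used both in (1.2) and for $(x_\beta)$. In each setting, the hypothesis on $\langle x_\beta,v_\beta\rangle$ is automatic when one of the two sequences converges in norm and the other is norm bounded.
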